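\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amssymb,amsmath}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\proofof}[1]{\medskip\noindent\emph{Proof of #1:}\ }
\newcommand{\done}{\hfill$\blacksquare$}
\allowdisplaybreaks

\title{\LARGE\bf A Decentralized Policy with Optimal Regret Constants for
Multi-Agent Multi-Armed Bandit Problems with Motion Constraints and
Arbitrary Communication Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies a team of $n$ mobile agents that sample random rewards at
the vertices of a spatial graph. An agent sees only the current choices and
rewards of its in-neighbors in a directed, time-varying communication graph.
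Pankayaraj, Maithripala and Berg bounded the regret of each agent by a multiple
of $\log T$, but left the gain from communication unquantified. We determine
this gain exactly for every communication schedule. Let $\theta_{kj}(T)$ be the
latest time at which information can leave agent $k$ and still reach agent $j$
by time $T$. The agents can hold their asymptotic regrets to the multiples
$w_1,\dots,w_n$ of the single-agent Lai--Robbins bound if and only if
$\liminf_T\sum_k w_k\log^+\theta_{kj}(T)/\log T\ge1$ for every $j$. The
condition is necessary even with unlimited messages and free movement. It is
sufficient on every connected spatial graph, with travel charged as regret and
with no messages other than the observed choices. In particular, one in-neighbor
per agent divides every agent's regret by $n$. For Erd\H{o}s--R\'enyi links of
probability $p_t$, this full gain is attainable if $p_t\,t\log t\to\infty$, and
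no gain is attainable if $p_t\,t\log t\to0$. The upper bound is a finite-time
bound that also covers non-stationary rewards and adaptive communication.
\end{abstract}

\section{Introduction}

The subject of this paper is a team of robots that must find and exploit the
best of several spatially separated sources of random reward. A robot can sample
only where it stands, and it earns nothing while it travels. It learns about the
rest of the team by watching a few other robots, over links that may be one-way,
random or rare. We ask how much such observations can reduce the loss of each
robot.

For one agent facing a multi-armed bandit (MAB), the expected loss, or
\emph{regret}, of a consistent policy is at least $(c(\mu)-o(1))\log T$, where
$c(\mu)$ is an explicit function of the reward distributions \cite{LR}. Upper
confidence bound (UCB) policies attain the logarithmic order \cite{Auer} and also
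the constant \cite{GC}. The team problem above was formulated by Pankayaraj,
Maithripala and Berg \cite{PMB}. Their main theorem states that, under any
communication process, an agent samples each suboptimal option $O(\log T)$ times
in expectation. The explicit coefficient exceeds $4\sigma^2/\Delta^2$, where
$\sigma$ is the noise scale and $\Delta$ is the smallest gap. Communication
enters through a factor that is shown to be at most one but is not evaluated.
Time spent traveling is not charged.

Sharper results are known when motion is free. If only current rewards are
shared, the bounds in \cite{Kolla,Madhushani} involve domination or clique cover
numbers of the network. If messages can be relayed over a fixed connected graph,
the whole team can match the regret of a single agent \cite{DPE,Quack}, and each
agent can be held to a $1/n$ share up to a constant factor \cite{Barnea}. Fixed
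strongly connected directed graphs are treated in \cite{Makridis}, and
trade-offs between regret and the number of communication rounds in
\cite{Karpov}. For random gossip with a fixed irreducible matrix, Chawla et al.\
\cite{Chawla} obtain a gain of order $n$ when the number of exchanges grows at
least logarithmically. The result closest to ours is that of Newton, Ganesh and
Reeve \cite{Newton}. They attain the exact team constant $c(\mu)$ in the gossip
model with polynomially many exchanges, each agent paying for a preassigned set
of options. Motion on a graph is studied for one agent in \cite{Zhang} and for a
team with pooled information in \cite{Paschalidis}. The latter lists
decentralization and instance-dependent bounds as open directions.

This paper makes three contributions. Theorem~\ref{th:main} improves the bound of
\cite{PMB} in its own setting. It lowers the coefficient of $\log T$ by a factor
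of at least $8$, evaluates the communication factor, and shows that travel costs
only $O(\sqrt{\log T})$. Theorem~\ref{th:region} determines the whole set of
attainable individual regret constants for an \emph{arbitrary} sequence of
directed communication graphs, with no assumption of connectivity or regularity.
The optimality results above concern networks good enough to reach the
centralized rate. To our knowledge, this is the first result that says exactly
which schedules are that good, and that gives the optimal constants for all
others. Theorem~\ref{th:random} treats random links and locates the threshold for
Erd\H{o}s--R\'enyi (ER) communication at $p_t\asymp1/(t\log t)$.

In the proposed policy each agent runs a private test whose confidence is far too
low to be used alone. It then plays the option that its test selects, and it
stops playing if it sees a neighbor do anything else. A wrong option survives only
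if all the tests upstream are wrong, so the error exponents of the agents add.
Several ingredients are borrowed. Unanimity of local sequential tests is a device
from decentralized detection \cite{Mei}, and learning from the choices of another
agent appears in \cite{Jung}. We use the confidence bounds of \cite{GC}, an
inflated index with a stopping rule in the spirit of \cite{Jamieson}, and block
sampling to limit switching as in \cite{AHT}.

Section~\ref{sec:problem} defines the problem. Section~\ref{sec:policy} presents
the policy and the results, and Section~\ref{sec:examples} evaluates them on
examples. All proofs are in the appendix.

\section{The Constrained Decentralized Bandit Problem}\label{sec:problem}

There are $n\ge2$ agents and $K\ge2$ options. The options are the vertices of a
known connected undirected graph of diameter $\bar\tau<K$. At step $t$, agent $j$
crosses at most one edge. It then either samples the option $i$ at its vertex and
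receives $X_i^t$, in which case $\varphi_j^t=i$, or does not sample, in which
case $\varphi_j^t=\varnothing$. Agents that sample the same option at the same
step receive the same value. Finally, $j$ observes the choice $\varphi_k^t$ and
the reward of every $k$ in its neighbor set $\mathcal N_j^t\ni j$. These sets
form the communication graph $\mathcal G^t$.

Let $\mathcal F^t$ be the history of the whole system through step $t$. The
agents' random seeds are included in $\mathcal F^0$, so the choices at step $t$
are $\mathcal F^{t-1}$ measurable. The process $\{\mathcal G^t\}$ may depend on
the history in any way. We call it \emph{exogenous} if it is independent of the
rewards and seeds, and a \emph{schedule} if it is deterministic.

\begin{assumption}\label{as:main}\mbox{}
\begin{itemize}
\item[(a)] The reward vector $(X_i^t)_i$ is independent of $\mathcal F^{t-1}$.
\item[(b)] There are an option $i_*$ and $\Delta,\bar\Delta>0$ with
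$\Delta\le\E X_{i_*}^t-\E X_i^u\le\bar\Delta$ for all $t,u$ and $i\ne i_*$.
\item[(c)] The agents know that one of the following cases holds.

(G) $\E e^{\lambda X_i^t}\le e^{\lambda\E X_i^t+\lambda^2\sigma^2/8}$ for all
real $\lambda$, with $\sigma$ known. Here we put $D(x,y)=2(x-y)^2/\sigma^2$.

(B) The rewards lie in $[0,1]$ and their means are bounded away from $0$ and $1$.
Here we put $\sigma=1$ and $D(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$.
\end{itemize}
\end{assumption}

Case (G) is the setting of \cite{PMB}, with the independence and the two-sided
tails that are used there made explicit. In both cases $D$ is jointly convex and
\begin{equation}\label{eq:pinsker}
D(x,y)\ge2(x-y)^2/\sigma^2 .
\end{equation}
Put $\mu_*=\mu_{i_*}=\inf_t\E X_{i_*}^t$. For $i\ne i_*$ put
$\mu_i=\sup_t\E X_i^t$, $\Delta_i=\mu_*-\mu_i\ge\Delta$ and $D_i=D(\mu_i,\mu_*)$.

Let $N^s_{ij}(T)$ be the number of steps $t\le T$ with $\varphi_j^t=i$, where
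$i=\varnothing$ is allowed. Each step without a sample is charged a fixed amount
$c_0>0$, for instance the forgone reward plus the cost of fuel. The regret of
agent $j$ is
\[
R_j(T)=\sum_{i\ne i_*}\E\sum_{t=1}^T(X_{i_*}^t-X_i^t)\mathbb I_{\{\varphi_j^t=i\}}
+c_0\,\E N^s_{\varnothing j}(T).
\]
The term indexed by $i$ is the self regret of \cite{PMB}. It is at most
$\bar\Delta\,\E N^s_{ij}(T)$, and it equals $\Delta_i\E N^s_{ij}(T)$ when the
means are constant.

A \emph{stationary instance} $\mu$ has independent rewards, constant means and a
unique best option. Its rewards are Gaussian with variance $\sigma^2/4$ in case
(G) and Bernoulli in case (B). Its Lai--Robbins constant is
$c(\mu)=\sum_{i\ne i_*}\Delta_i/D_i$. A policy is \emph{consistent} if
$R_j(T)=o(T^a)$ for all $j$, all $a>0$ and all stationary instances.

\begin{definition}
A \emph{chain} from $k$ to $j$ consists of agents $k=k_0,k_1,\dots,k_q=j$ and
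times $u_1<\dots<u_q$ with $k_{p-1}\in\mathcal N_{k_p}^{u_p}$ for $1\le p\le q$.
Let $\theta_{kj}(T)$ be the largest $u_1$ among chains with $u_q\le T$. Let
$\theta^\circ_{kj}(T)$ be the last $t\le T$ with $k\in\mathcal N_j^t$. Each is
$0$ if there is no such time.
\end{definition}

The quantity $\theta_{kj}$ is the ``view'' of temporal network analysis
\cite{KKW}. Note that $\theta_{jj}(T)=\theta^\circ_{jj}(T)=T$. We write
$\log^+x=\log\max\{x,1\}$. As an illustration, suppose that agent 2 observes
agent 1 at step $10$, that agent 3 observes agent 2 at steps $5$ and $100$, and
that there are no other links. At $T=1000$ we have
$(\theta_{13},\theta_{23},\theta_{33})=(10,100,1000)$. The results below weigh
these three agents, from the position of agent 3, by
$\log^+\theta_{k3}/\log T=\frac13,\frac23,1$.

The agents will base their estimates on a subset of their own samples, called
\emph{recorded} samples. Let $\widehat X_{ij,s}$ be the mean of the first $s$
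samples of $i$ recorded by $j$, if there are that many. Put
$Y_{ij,s}=sD(\widehat X_{ij,s},\mu_i)$ if this mean exists and is misleading,
that is, above $\mu_i$ for $i\ne i_*$ or below $\mu_*$ for $i=i_*$. Otherwise put
$Y_{ij,s}=0$. Define
\[
g(s)=\log\big(Ks(s+1)\big)>1,\qquad
Z_j=\max\Big\{0,\ \sup_{i,\,s\ge1}\lfloor Y_{ij,s}-g(s)\rfloor\Big\}.
\]
Thus $Z_j$ measures the worst luck that agent $j$ ever has, and
\begin{equation}\label{eq:Z}
Y_{ij,s}<Z_j+1+g(s)\qquad\text{for all }i,s .
\end{equation}
The following tail bound is proved by multiplying exponential supermartingales,
as in \cite{MCP}.

\begin{lemma}\label{lem:tail}
Suppose that at most one sample is recorded in the whole network at each step
$t$, and that whether, by whom and of which option it is recorded is
$\mathcal F^{t-1}$ measurable. Then for all integers $z_j\ge0$,
\[
\Prob(Z_j\ge z_j\text{ for all }j)\le e^{-\sum_jz_j}.
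\]
Moreover, with $L_m=m^2+7nm$, we have $\Prob(\sum_jZ_j\ge L_m)\le e^{-m^2-3m}$
for all $m\ge1$.
\end{lemma}

\section{UCB Based Decentralized Policy with Vetoes}\label{sec:policy}

The agents know their labels and share a clock and a calendar. Let
$t_m=\lceil e^{m^2}\rceil$ and $\ell_m=\lfloor t_m/(nm^2)\rfloor$. The calendar
consists of times $b_m$, uniform on $\{t_m+1,\dots,2t_m\}$, which are generated
from a seed given to all agents before deployment. \emph{Epoch} $m\ge1$ is the
interval $[b_m,b_{m+1})$. Its first $n\ell_m$ steps form \emph{window} $m$, and
the rest is its \emph{open phase}. The window is divided into $n$ consecutive
\emph{slots} of length $\ell_m$, one for each agent. It lies in $(t_m,3t_m]$, and
$3t_m\le t_{m+1}$.

Fix an integer $W\ge1$. Before window $m$, agent $j$ chooses an integer
\emph{quota} $h_j^m\in[0,WL_m]$. This is the amount of evidence that it will
supply itself. Section~\ref{sec:comm} explains how it is chosen.

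\subsection{Motion and Option Selection Policy}

Agent $j$ keeps a \emph{held option} $a_j$, initially $\varnothing$, and an
integer $v_j$, initially $0$. It starts a test at the beginning of each of its
slots. Whenever it is not testing, it stays where it is, plays $\varphi_j^t=a_j$
and records nothing. Lemma~\ref{lem:tail} therefore applies.

Let $N_i$ and $\widehat X_i$ be the number and the mean of the samples of $i$
that the agent has recorded in all its tests so far, and let $S=\sum_iN_i$. In
window $m$ it uses
\begin{equation}\label{eq:index}
z=h_j^m+m+nWL_{v_j},\quad \Psi=z+2g(S),\quad
[\Lambda_i,U_i]=\{y:N_iD(\widehat X_i,y)\le\Psi\},\quad
Q_i=U_i+\frac{\sigma}{\sqrt{N_i}} .
\end{equation}
If $N_i=0$, then $\Lambda_i=-\infty$ and $U_i=Q_i=\infty$. We call $z$ the
\emph{level}. Option $a$ is \emph{certified} if $\Lambda_a>U_i$ for all $i\ne a$.

\begin{definition}[Test in window $m$]
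The agent repeats the following, recomputing \eqref{eq:index} before each
repetition.
\begin{enumerate}
\item If no option is certified, it takes a shortest path to an option $i$ of
largest $Q_i$, without sampling on the way. It samples and records $i$ until
$N_i$ reaches the next larger perfect square. This is called a \emph{batch}.
\item If $a$ is certified, $a\ne a_j$ and $v_j<m-1$, it sets $v_j=m-1$.
\item If $a$ is certified and case 2 does not apply, it takes a shortest path to
$a$ without sampling, sets $a_j=a$ and ends the test. We say that $(j,m)$
\emph{commits} to $a$.
\end{enumerate}
If the slot is empty or runs out first, the test \emph{times out} and the agent
sets $a_j=\varnothing$.
\end{definition}

\subsection{Communication Policy}\label{sec:comm}

\begin{definition}[Veto]
If $t$ lies in an open phase and $\varphi_k^t\ne a_j$ for some
$k\in\mathcal N_j^t$, then agent $j$ sets $a_j=\varnothing$ at the end of step
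$t$. Observations made during windows are ignored, as are all rewards of
neighbors.
\end{definition}

An agent that is vetoed or changes its mind can no longer rely on the earlier
agreement of the others. Case 2 of the test makes it replace that evidence itself,
permanently.

Write $(k,m)\to(l,m+1)$ if $k=l$, or if there is a chain from $k$ to $l$ whose
times all lie in the open phase of epoch $m$. Let $\preceq$ be the reflexive and
transitive closure of $\to$. The quotas are \emph{admissible} if, on every sample
path,
\begin{equation}\label{eq:adm}
\sum_{k=1}^n\max\{h_k^{m'}:(k,m')\preceq(j,m)\}\ge L_m\qquad\text{for all }j,m .
\end{equation}
An empty maximum is $0$. Let $r_{kj}(m)$ be the largest $m'$ with
$(k,m')\preceq(j,m)$. Let $r^\circ_{kj}(m)\le r_{kj}(m)$ be the last epoch $m'<m$
in whose open phase $j$ observed $k$. Each is $0$ if there is none, and $L_0=0$.

\begin{definition}[Quota rules]
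Given weights $w\in[0,W]^n$, \emph{Rule A} is
\[
h_j^m=\Big\lceil\max\Big\{w_jL_m,\ L_m-\sum_{k\ne j}w_kL_{r_{kj}(m)}\Big\}\Big\rceil .
\]
\emph{Rule A$^\circ$} is the same with $r^\circ$ in place of $r$. For
\emph{Rule B}, take $W=1$, weights $w_j\ge0$ with sum $1$, and a strongly
connected directed graph on the agents with in-neighbor sets
$\mathcal B_j\not\ni j$. The rule is
\[
h_j^m=\min\big\{L_m,\ \lceil w_jL_m\rceil+\delta_j^m\big\},\qquad
\delta_j^m=\max_{k\in\mathcal B_j}\big(L_m-L_{r^\circ_{kj}(m)}\big).
\]
\end{definition}

\begin{remark}
Under Rules A$^\circ$ and B an agent needs only the times of its own
observations. The set $\mathcal B_j$ lists the agents that $j$ hopes to see, and
Rule B remains admissible if they never appear. Rule A needs the past
communication graphs, which are available when the schedule is known.
\end{remark}

\begin{lemma}\label{lem:adm}
Rules A, A$^\circ$ and B are admissible for every communication graph process.
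\end{lemma}

\subsection{Regret Analysis}

Below, $C$ denotes a constant that may change from line to line and depends only
on $n,K,W,\sigma$ and the numbers $\mu_i$. It never depends on the communication
process or on time. In case (G) it is bounded by a polynomial in $n,K,W$ and
$\sigma/\Delta$.

The central observation is that one wrong commitment requires bad luck throughout
the network.

\begin{lemma}\label{lem:safe}
If agent $j$ certifies a suboptimal option at level $z$, then $Z_j\ge z$. If the
quotas are admissible and $(j,m)$ commits to a suboptimal option, then
$\sum_kZ_k\ge L_m$.
\end{lemma}

The next two lemmas bound the cost of the tests and the effect of ignoring
observations during windows.

\begin{lemma}\label{lem:count}
Let $\bar N_i$ be the recorded counts of agent $j$ at the end of window $m$, and
let $\bar z$ be the largest level it has used by then. Put
$\bar S=\max\{1,\sum_i\bar N_i\}$ and $\bar\Psi=\bar z+2g(\bar S)$. Then
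\begin{align}
\bar N_i&\le\bar\Psi/D_i+C\sqrt{\bar\Psi\,g(\bar S)}+Ce^{Z_j/2}\qquad(i\ne i_*),
\label{eq:Ni}\\
\bar S&\le Cm^6e^{2Z_j/3}.\label{eq:S}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:cal}
Let $\{\mathcal G^t\}$ be exogenous and let $k\ne j$. Then
$\xi_{kj}^m=\big(\log^+\theta_{kj}(t_m)-L_{r_{kj}(m)}\big)^+$ satisfies
$\E\xi_{kj}^m\le3n$. The same holds with $\theta^\circ,r^\circ$ in place of
$\theta,r$.
\end{lemma}

\begin{theorem}\label{th:main}
Suppose that Assumption~\ref{as:main} holds and that the quotas are admissible.
For $T\ge3$ put $M=\lfloor\sqrt{\log T}\rfloor$ and
$f_j(T)=\E(\max_{m\le M}h_j^m)/L_M\le W$. For every communication graph process,
every agent $j$ and every $i\ne i_*$,
\begin{equation}\label{eq:main}
\E N^s_{ij}(T)\le f_j(T)\frac{\log T}{D_i}+C\sqrt{\log T\,\log\log T},\qquad
\E N^s_{\varnothing j}(T)\le C\sqrt{\log T}.
\end{equation}
If the process is exogenous, then Rules A and B satisfy, respectively,
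\begin{align}
f_j(T)&\le w_j+\frac1{\log T}\,\E\max_{t\le T}
\Big(\log t-\sum_{k=1}^nw_k\log^+\theta_{kj}(t)\Big)^++\frac C{\sqrt{\log T}},
\label{eq:fA}\\
f_j(T)&\le w_j+\frac1{\log T}\,\E\max_{t\le T}\max_{k\in\mathcal B_j}
\big(\log t-\log^+\theta^\circ_{kj}(t)\big)+\frac C{\sqrt{\log T}},
\label{eq:fB}
\end{align}
and Rule A$^\circ$ satisfies \eqref{eq:fA} with $\theta^\circ$ in place of $\theta$.
\end{theorem}

\begin{remark}
The explicit bound in Theorem 1 of \cite{PMB} has the coefficient
$4(1+\alpha\bar\tau)\sqrt{1+\eta}\,\sigma^2/\Delta^2$ in front of $\log T$, with
tuning parameters $\alpha,\eta>0$. In case (G) with $W=1$, the coefficient in
\eqref{eq:main} is $f_j(T)\sigma^2/(2\Delta_i^2)$, and $f_j(T)\le1$ whatever the
communication process does.
\end{remark}

For the converse we allow a larger class of policies. In an \emph{unrestricted}
policy the agents know all seeds and the entire graph process, and they may sample
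any option at any step. A link at step $t$ carries the sender's current choice and
reward together with everything the sender knew before step $t$. The next lemma
applies the change of measure of \cite{LR} to the data that can reach one agent.

\begin{lemma}\label{lem:lower}
Let $\{\mathcal G^t\}$ be exogenous and fix $j$. Let $\bar\theta_k(T)$ be
deterministic integers with
$\Prob(\theta_{kj}(T)\le\bar\theta_k(T)\text{ for all }k)\to1$. Then every
consistent unrestricted policy satisfies, on every stationary instance,
\[
\liminf_{T\to\infty}\frac1{\log T}\sum_{k=1}^nR_k(\bar\theta_k(T))\ge c(\mu).
\]
\end{lemma}

\begin{theorem}\label{th:region}
Fix any schedule $\{\mathcal G^t\}$ and any connected spatial graph, and let
\[
\mathcal W=\Big\{w\in[0,\infty)^n:\ \liminf_{T\to\infty}\sum_{k=1}^n
w_k\frac{\log^+\theta_{kj}(T)}{\log T}\ge1\ \text{ for all }j\Big\}.
\]
\begin{itemize}
\item[(a)] If $w\in\mathcal W$, then the policy with Rule A, weights $w$ and
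$W=\lceil\max_kw_k\rceil$ satisfies, on every stationary instance,
\begin{equation}\label{eq:share}
\limsup_{T\to\infty}\frac{R_j(T)}{\log T}\le w_j\,c(\mu)\qquad\text{for all }j .
\end{equation}
\item[(b)] If a consistent unrestricted policy satisfies \eqref{eq:share} on even
one stationary instance, for some $w\in[0,\infty)^n$, then $w\in\mathcal W$.
\end{itemize}
Consequently, the minimum of $\max_j\limsup_TR_j(T)/\log T$ over consistent
policies is $c(\mu)/n_{\rm eff}$, where
\[
n_{\rm eff}=\min_j\ \liminf_{T\to\infty}\sum_{k=1}^n
\frac{\log^+\theta_{kj}(T)}{\log T}\in[1,n].
\]
\end{theorem}

\begin{theorem}\label{th:random}
Let $\{\mathcal G^t\}$ be exogenous and let $\mu$ be a stationary instance.
\begin{itemize}
\item[(a)] Suppose that $\log^+\theta^\circ_{kj}(t)/\log t\to1$ in probability
for all $j$ and $k\in\mathcal B_j$. Then Rule B gives
$R_j(T)/\log T\to w_jc(\mu)$ for all $j$. No consistent unrestricted policy has a
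smaller team constant.
\item[(b)] Let the $\mathcal G^t$ be independent ER graphs with edge
probabilities $p_t$. If $p_t\,t\log t\to\infty$, then (a) applies, and equal
weights give every agent the constant $c(\mu)/n$. If $p_t\,t\log t\to0$, then
every consistent unrestricted policy with $\sum_kR_k(T)=O(\log T)$ on $\mu$ has
$\liminf_TR_j(T)/\log T\ge c(\mu)$ for all $j$.
\end{itemize}
\end{theorem}

\begin{remark}
The gossip processes of \cite{Newton} satisfy the hypothesis of (a), with
$\mathcal B_j$ the set of other agents that $j$ contacts with positive
probability. Given these sets and the calendar, the optimal team regret can be
split in any prescribed proportions, including equally, even when there are more
agents than options.
\end{remark}

\section{Examples}\label{sec:examples}

\emph{Agents that choose their neighbors.} In \cite{PMB}, agent $j$ may observe
$\gamma_j$ agents of its choice at each step. Suppose that every $\gamma_j\ge1$,
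and let $j$ always observe $j+1$ modulo $n$. Use Rule B on this ring with
$w_j=1/n$. Then $\theta^\circ_{j+1,j}(t)=t$, and \eqref{eq:main} and
\eqref{eq:fB} give, in case (G),
\[
\E N^s_{ij}(T)\le\frac{\sigma^2}{2n\Delta_i^2}\log T+C\sqrt{\log T\,\log\log T}.
\]
The coefficient is at least $8n$ times smaller than the explicit one in
\cite{PMB}. Every rule for choosing neighbors, adaptive or not, can be run on the
complete graph, where $\mathcal W=\{w:\sum_kw_k\ge1\}$. Hence neither more
neighbors nor a better choice of them can improve the team constant.

\emph{A fixed directed graph.} Here $\log^+\theta_{kj}(T)/\log T$ tends to $1$ if
there is a directed path from $k$ to $j$, and is $0$ otherwise. So
$w\in\mathcal W$ exactly when every strongly connected component without incoming
links has total weight at least $1$. The optimal team constant is $c(\mu)$ times
the number of such components.

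\emph{Rare meetings.} Let the graph be complete at times $u_1<u_2<\cdots$, with no
links between distinct agents otherwise. Put $\rho=\liminf_q\log u_q/\log u_{q+1}$.
Then
\[
\mathcal W=\Big\{w:\ w_j+\rho\sum_{k\ne j}w_k\ge1\text{ for all }j\Big\},\qquad
n_{\rm eff}=1+(n-1)\rho .
\]
Adding the $n$ constraints shows that the optimal team constant is
$nc(\mu)/(1+(n-1)\rho)$. Since $\theta^\circ=\theta$ here, Rule A$^\circ$ attains
it knowing only $\rho$. For example, $u_q=2^{2^q}$ gives $n_{\rm eff}=(n+1)/2$.

The centralized constant is attainable exactly when $\rho=1$, that is, when
$\log\log u_{q+1}-\log\log u_q\to0$. This forces the number of meetings by time
$T$ to be $\omega(\log\log T)$. Any budget of that order suffices, by letting the
differences tend to zero slowly enough. These statements count the times at which
links exist. They do not conflict with protocols such as \cite{DPE}, which send
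few messages over links that are always available.

\section{Conclusion}

For every communication schedule, the attainable regret constants of a team of
mobile agents are determined by the ratios $\log^+\theta_{kj}(T)/\log T$. Motion
constraints do not change these constants, and neither does the restriction to
observed choices.

Some limitations remain. The policy needs a common clock and calendar, and
attaining the whole region for a general schedule uses knowledge of the past
graphs. We have not optimized the constant $C$, so other bounds, such as those of
\cite{PMB,Barnea}, may be smaller at short horizons. For random graph processes
we have not determined the region in general. In particular, the optimal constant
for $p_t=\lambda/(t\log t)$ is left open.

\begin{appendix}

\subsection{Finite-Time Regret Bounds}

\proofof{Lemma~\ref{lem:tail}}
Let $\phi_y(\lambda)=\lambda y+\lambda^2\sigma^2/8$ in case (G) and
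$\phi_y(\lambda)=\log(1-y+ye^\lambda)$ in case (B). Call $\lambda$ \emph{proper}
for $i$ if $\lambda\ge0$ and $i\ne i_*$, or if $\lambda\le0$ and $i=i_*$. The
function $\phi_y(\lambda)$ increases with $y$ when $\lambda\ge0$ and decreases
when $\lambda\le0$. Hence $\E e^{\lambda X_i^t}\le e^{\phi_{\mu_i}(\lambda)}$ for
proper $\lambda$. For $x$ on the misleading side of $\mu_i$, the supremum of
$\lambda x-\phi_{\mu_i}(\lambda)$ over proper $\lambda$ is $D(x,\mu_i)$.

Let $J=\{j:z_j\ge1\}$. For $j\in J$ fix a pair $(i_j,s_j)$ and put
$y_j=z_j+g(s_j)$. Let $A$ be the event that $Y_{i_jj,s_j}\ge y_j$ for all
$j\in J$. If $A$ is nonempty, there are $x_j$ on the misleading side with
$s_jD(x_j,\mu_{i_j})=y_j$, and on $A$ each $\widehat X_{i_jj,s_j}$ lies at or
beyond $x_j$.

Choose $\lambda_j$ proper for $i_j$. Let $\Pi^t$ be the product of the factors
$\exp(\lambda_jX-\phi_{\mu_{i_j}}(\lambda_j))$, over $j\in J$ and over those of
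the first $s_j$ samples $X$ of $i_j$ that $j$ has recorded by step $t$. At most
one factor enters at each step, and it is selected predictably. So $\Pi^t$ is a
nonnegative supermartingale with $\Pi^0=1$. On $A$ its final value is at least
$\exp\sum_{j\in J}s_j(\lambda_jx_j-\phi_{\mu_{i_j}}(\lambda_j))$. Fatou's lemma,
Markov's inequality and optimization over the $\lambda_j$ give
$\Prob(A)\le e^{-\sum_Jy_j}$. Since $\sum_{i,s}e^{-g(s)}=1$, a union bound over
the pairs $(i_j,s_j)$ proves the first claim.

If $\sum_jZ_j\ge L_m$, then $Z_j\ge z_j$ for some nonnegative integers $z_j$ with
sum $L_m$. The number of such vectors is at most
\[
\binom{L_m+n}{n}\le\big(e(1+L_m/n)\big)^n\le(9em^2)^n\le e^{4mn}.
\]
The probability is therefore at most $e^{4mn-L_m}\le e^{-m^2-3m}$. \done

\proofof{Lemma~\ref{lem:adm}}
Under Rules A and A$^\circ$ we always have $h_k^{m'}\ge w_kL_{m'}$. So term
$k\ne j$ of \eqref{eq:adm} is at least
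$w_kL_{r_{kj}(m)}\ge w_kL_{r^\circ_{kj}(m)}$, and $h_j^m$ supplies the remainder.

For Rule B, fix $(j,m)$. By strong connectivity there is a spanning tree rooted at
$j$ in which the children of each $l$ belong to $\mathcal B_l$. Put $m_j=m$ and
descend the tree as follows. Call $l$ \emph{saturated} if $h_l^{m_l}=L_{m_l}$, and
stop there if so. Otherwise put $m_k=r^\circ_{kl}(m_l)$ for each child $k$ of $l$.
In that case $\delta_l^{m_l}<L_{m_l}$, so $m_k\ge1$. Also
\[
(k,m_k)\preceq(l,m_l),\qquad L_{m_l}-L_{m_k}\le\delta_l^{m_l},\qquad
h_l^{m_l}\ge w_lL_{m_l}+\delta_l^{m_l}.
\]
Every agent $k$ that is reached thus satisfies $(k,m_k)\preceq(j,m)$ and
$L_{m_k}\ge L_m-\sum_l\delta_l^{m_l}$, the sum being over its proper ancestors.

If a saturated agent is reached, its quota and those of its ancestors add up to at
least $L_m$. If not, all agents are reached, and $\sum_kw_k=1$ gives
$\sum_kh_k^{m_k}\ge\sum_kw_kL_{m_k}+\sum_l\delta_l^{m_l}\ge L_m$. \done

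\proofof{Lemma~\ref{lem:safe}}
Suppose that $a\ne i_*$ is certified at a level $z>Z_j$. All counts are then
positive, and \eqref{eq:Z} gives $Y_{ij,N_i}<z+g(S)\le\Psi$ for all $i$. Hence
$\Lambda_a\le\mu_a<\mu_*\le U_{i_*}$, a contradiction. This proves the first
claim.

Now let $(j,m)$ commit to $a\ne i_*$. Let $P=\{(k,m'):(k,m')\preceq(j,m)\}$, and
let $H_k$ be term $k$ of \eqref{eq:adm}. If every pair in $P$ commits to $a$, the
first claim gives $Z_k\ge H_k$ for all $k$, and we are done.

Otherwise choose $(k_0,v)\in P$ that does not commit to $a$, with $v$ as large as
possible. Then $v<m$, and $(k_0,v)\to(l,v+1)$ for some $(l,v+1)\in P$. We claim
that $l$ does not hold $a$ at the end of epoch $v$. During an open phase a held
option can change only to $\varnothing$. So $k_0$ never holds or plays $a$ in the
open phase of epoch $v$, which settles the case $l=k_0$. If $l\ne k_0$, follow the
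chain from $k_0$ to $l$. By induction and the veto rule, each agent on it sees a
choice other than $a$, and does not hold $a$ from then to the end of the epoch.
This proves the claim.

By the maximality of $v$, the pair $(l,v+1)$ commits to $a$. Since $a_l\ne a$ when
that test starts, it can do so only with $v_l=v$. The variable $v_l$ never
decreases. So every commitment of $l$ in a window $m'>v$ is made at a level of at
least $h_l^{m'}+nWL_v$.

Let $H_k'=\max\{h_k^{m'}:(k,m')\in P,\ m'>v\}$. Quotas of epochs up to $v$ are at
most $WL_v$, so $H_k\le H_k'+WL_v$. All pairs in $P$ with $m'>v$ commit to $a$.
The first claim therefore gives $Z_k\ge H_k'$ for all $k$, and
$Z_l\ge H_l'+nWL_v$. Hence
\[
\sum_kZ_k\ge\sum_kH_k'+nWL_v\ge\sum_kH_k\ge L_m .
\]
\done

\proofof{Lemma~\ref{lem:count}}
A batch that starts at count $s$ ends at a count of at most $s+2\sqrt s+1$. So it
suffices to bound the starting counts $s\ge1$.

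Consider a batch of $i\ne i_*$, chosen when the total count is $S$. If
$g(S)<Z_j+1$, then $s\le S\le e^{(Z_j+1)/2}$. Suppose instead that
$g(S)\ge Z_j+1$, and put $\varepsilon=\sigma\sqrt{g(\bar S)/s}\ge\sigma/\sqrt s$.
By \eqref{eq:Z}, all current values of $Y$ are at most $2g(S)\le\Psi$. With
\eqref{eq:pinsker} this gives $\widehat X_i\le\mu_i+\varepsilon$. It also gives
$Q_i\ge Q_{i_*}\ge\mu_*$, so $U_i\ge\mu_*-\varepsilon$. Using \eqref{eq:pinsker}
again,
\[
\Delta\le2\varepsilon+U_i-\widehat X_i\le3\sigma\sqrt{\bar\Psi/(2s)},
\qquad\text{so}\qquad s\le5\sigma^2\bar\Psi/\Delta^2 .
\]
At the point $(\mu_i,\mu_*)$ we have $\partial_xD<0<\partial_yD$. Let
$\kappa_i=\partial_yD-\partial_xD$ at this point. Since $D$ lies above its tangent
plane,
\[
\bar\Psi\ge sD(\widehat X_i,U_i)\ge s(D_i-\kappa_i\varepsilon)
=sD_i-\kappa_i\sigma\sqrt{s\,g(\bar S)} .
\]
The last two displays give $s\le\bar\Psi/D_i+C\sqrt{\bar\Psi g(\bar S)}$ and
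$\sqrt s\le C\sqrt{\bar\Psi}$, which proves \eqref{eq:Ni}. In case (G) the
constant is polynomial because $\kappa_i\sigma/D_i=4\sigma/\Delta_i$.

Next consider a batch of $i_*$ with starting count $s\ge1$. The largest index is
finite, so all counts are positive. Since $i_*$ is not certified, some $i\ne i_*$
has $U_i\ge\Lambda_{i_*}$. From $Q_i\le Q_{i_*}$ and \eqref{eq:pinsker},
\[
\frac\sigma{\sqrt{N_i}}\le U_{i_*}-\Lambda_{i_*}+\frac\sigma{\sqrt s}
\le\frac{\sigma(\sqrt{2\bar\Psi}+1)}{\sqrt s}.
\]
Hence $s\le6\bar\Psi\bar N_i$. Together with \eqref{eq:Ni} this yields
$\bar S\le C\bar\Psi^2e^{Z_j/2}$. Finally $\bar z\le(n+1)WL_m+m\le Cm^2$, so
$\bar\Psi\le Cm^2\bar S^{1/8}$. Thus $\bar S^{3/4}\le Cm^4e^{Z_j/2}$, which
implies \eqref{eq:S}. \done

\proofof{Lemma~\ref{lem:cal}}
Condition on the graph process, which is independent of the calendar, and write
$\theta=\theta_{kj}(t_m)$. If $\theta\le6$, then $\xi_{kj}^m\le2$. Otherwise
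$\theta>b_1$. Fix a chain that attains $\theta$. After removing loops it has at
most $n-1$ links.

Suppose that none of its times lies in a window. Then $\theta$ lies in the open
phase of some epoch $m'$. All the times are at most $t_m<b_m$, so splitting the
chain by epochs gives $(k,m')\preceq(j,m)$. Moreover
$\log\theta\le\log(2t_{m'+1})\le(m'+1)^2+\log4\le L_{m'}$. So $\xi_{kj}^m=0$.

It follows that $\xi_{kj}^m$ is at most the sum of $\log u$ over the times $u$ of
the chain that lie in a window. A given $u$ can lie only in the window $q$ with
$t_q<u\le3t_q$. It does so with probability at most $n\ell_q/t_q\le q^{-2}$, and
$\log u\le q^2+\log6\le3q^2$. Hence $\E\xi_{kj}^m\le3n$. For $\theta^\circ$ and
$r^\circ$, apply the same argument to a single link. \done

\proofof{Theorem~\ref{th:main}}
We have $t_M\le T<b_{M+1}$ and $\log T\le L_M\le\log T+7nM$. In particular, only
windows $1,\dots,M$ can begin by time $T$.

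\emph{Timeouts.} Each step of a test is a recorded sample or part of a trip. A
trip has at most $\bar\tau<K$ steps, and every trip but the last is followed by a
recorded sample. By \eqref{eq:S}, a timeout of $j$ in window $m$ therefore implies
\[
\frac{e^{m^2}}{nm^2}-1\le\ell_m\le K(\bar S+1)\le Cm^6e^{2Z_j/3}.
\]
Hence there is $m_0\ge2$, with $m_0^2=O(\log(nC))$, such that a timeout in a
window $m\ge m_0$ implies $Z_j\ge m^2+3m$. Note that $t_{m_0}$ is polynomial in
$nC$.

\emph{The last bad epoch.} Call $m$ \emph{bad} if $m<m_0$, or $\sum_kZ_k\ge L_m$,
or $\max_kZ_k\ge m^2+3m$. The bad epochs form an initial segment $\{1,\dots,V\}$.
By Lemma~\ref{lem:tail}, $\Prob(V\ge m)\le(n+1)e^{-m^2-3m}$ for $m\ge m_0$.
Consequently
\[
\E t_{V+1}\le t_{m_0}+2(n+1)\sum_{m\ge m_0}e^{(m+1)^2-m^2-3m}\le C .
\]
In a window $m>V$ no test times out, and by Lemma~\ref{lem:safe} every agent
commits to $i_*$. No veto occurs in the open phase that follows. So after window
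$V+1$ an agent plays $i_*$ whenever it is not testing. The expected number of
steps outside tests with $\varphi_j^t\ne i_*$ is thus at most $3\E t_{V+1}\le C$.

\emph{Levels.} In a window $m>V+1$, agent $j$ starts its test holding $i_*$. Case
2 of the test then requires a suboptimal option to be certified at a level of at
least $m$, which forces $Z_j\ge m$. Hence $v_j\le\max\{V,Z_j\}$ at all times. The
tail bounds for $V$ and $Z_j$ give $\E L_{\max\{V,Z_j\}}\le C$ and
$\E e^{Z_j/2}\le3$.

\emph{Recorded samples.} Apply Lemma~\ref{lem:count} with $m=M$. By \eqref{eq:S},
$\E g(\bar S)\le C\log(M+1)$. By \eqref{eq:index} and the bound on $v_j$,
\[
\E\bar\Psi\le f_j(T)L_M+CM\le f_j(T)\log T+CM\le CM^2 .
\]
Taking expectations in \eqref{eq:Ni} and using the Cauchy--Schwarz inequality,
\[
\E\bar N_i\le f_j(T)\frac{\log T}{D_i}+CM\sqrt{\log(M+1)} .
\]
Adding the steps outside tests proves the first bound in \eqref{eq:main}.

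\emph{Travel.} Within a test, a trip of positive length that is neither the first
nor the last trip joins two completed batches of different options. At least one
of the two options is suboptimal. Completed batches of $i$ end at distinct perfect
squares, so there are at most $\sqrt{\bar N_i}$ of them. The number of trips of
positive length is thus at most $2M+2\sum_{i\ne i_*}\sqrt{\bar N_i}$. By Jensen's
inequality its expectation is at most $CM$. Multiplying by $\bar\tau$ and adding
the steps outside tests proves the second bound in \eqref{eq:main}.

\emph{The communication factor.} For $m\le M$ we have $t_m\le T$ and
$\log t_m\le L_m\le\log t_m+7nM$. Since $\theta_{jj}(t_m)=t_m$, Rule A satisfies
\begin{align*}
h_j^m&\le w_jL_m+1+\Big(L_m-w_jL_m-\sum_{k\ne j}w_kL_{r_{kj}(m)}\Big)^+\\
&\le w_jL_M+1+7nM+\Big(\log t_m-\sum_kw_k\log^+\theta_{kj}(t_m)\Big)^+
+W\sum_{k\ne j}\xi_{kj}^m .
\end{align*}
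By Lemma~\ref{lem:cal},
$\E\max_{m\le M}\xi_{kj}^m\le\sum_{m\le M}\E\xi_{kj}^m\le3nM$. Take the maximum
over $m\le M$, take expectations and divide by $L_M\ge\log T$. This gives
\eqref{eq:fA}. The proof for Rule A$^\circ$ is identical. For Rule B, with $\xi$
now defined from $\theta^\circ$ and $r^\circ$,
\[
h_j^m\le w_jL_M+1+7nM
+\max_{k\in\mathcal B_j}\big(\log t_m-\log^+\theta^\circ_{kj}(t_m)\big)
+\sum_{k\ne j}\xi_{kj}^m ,
\]
and \eqref{eq:fB} follows in the same way. \done

\subsection{Lower Bounds and Optimal Constants}

\proofof{Lemma~\ref{lem:lower}}
Fix $i\ne i_*$. Let $\mu'$ be the stationary instance obtained by raising $\mu_i$
to some $\mu_i'>\mu_*$. Let $A_T$ be the event that
$\theta_{kj}(T)\le\bar\theta_k(T)$ for all $k$. It has the same probability under
both instances.

Consider the data consisting of the graph process, the seeds, and the reward
obtained by each agent $k$ at each step $t\le\theta_{kj}(T)$, with the rewards
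listed in order of time. If $t\le\theta_{kj}(T)$, $u<t$ and
$l\in\mathcal N_k^u$, then $u\le\theta_{lj}(T)$, because this link can be placed
in front of a chain from $k$. By induction on $t$, everything that $k$ knows
before a step $t\le\theta_{kj}(T)$ is a function of the data preceding step $t$.
In particular, so is $\varphi_k^t$. Hence the event
$E=\{N^s_{i_*j}(T)\ge T/2\}$ is determined by the data.

Let $P$ and $P'$ be the laws of the data given $A_T$, under $\mu$ and $\mu'$. Only
the rewards of option $i$ have different laws. The value $X_i^t$ appears in the
data only if some $k$ with $t\le\theta_{kj}(T)$ samples it. The chain rule for
relative entropy gives
\[
\mathrm{KL}(P,P')\le\frac{D(\mu_i,\mu_i')}{\Prob(A_T)}
\sum_k\E N^s_{ik}(\bar\theta_k(T)).
\]
On either instance, each step that does not sample the best option costs at least
a fixed positive amount. Consistency and Markov's inequality therefore give
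$P(E^c)+P'(E)=o(T^{a-1})$ for all $a>0$. The Bretagnolle--Huber inequality
\cite[Theorem 14.2]{LS} states that
$P(E^c)+P'(E)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for any two probability measures
and any event. Thus $\mathrm{KL}(P,P')\ge(1-o(1))\log T$. Letting
$\mu_i'\downarrow\mu_*$, we obtain
\[
\liminf_{T\to\infty}\frac1{\log T}\sum_k\E N^s_{ik}(\bar\theta_k(T))\ge\frac1{D_i}.
\]
Multiply by $\Delta_i$ and sum over $i\ne i_*$. \done

\proofof{Theorem~\ref{th:region}}
(a) If $w\in\mathcal W$, then
$(\log t-\sum_kw_k\log^+\theta_{kj}(t))^+=o(\log t)$. Its maximum over $t\le T$ is
therefore $o(\log T)$. By \eqref{eq:fA}, $\limsup_Tf_j(T)\le w_j$, and
\eqref{eq:main} gives \eqref{eq:share}.

(b) Let $\varepsilon>0$. By \eqref{eq:share} there is $\beta<\infty$ with
$R_k(t)\le(w_k+\varepsilon)c(\mu)\log^+t+\beta$ for all $k$ and all $t\ge0$. Apply
Lemma~\ref{lem:lower} with $\bar\theta_k(T)=\theta_{kj}(T)\le T$. This gives
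\[
\liminf_{T\to\infty}\sum_kw_k\frac{\log^+\theta_{kj}(T)}{\log T}\ge1-n\varepsilon .
\]
Since $j$ and $\varepsilon$ are arbitrary, $w\in\mathcal W$.

For the last statement, note that $\mathcal W$ is closed under increasing
coordinates, and that $(x,\dots,x)\in\mathcal W$ exactly when
$x\ge1/n_{\rm eff}$. \done

\proofof{Theorem~\ref{th:random}}
(a) Fix $k\in\mathcal B_j$ and an integer $q\ge2$. Put
$T_p=\lfloor T^{p/q}\rfloor$ for $1\le p\le q$. Since $\theta^\circ_{kj}$ is
nondecreasing,
\[
\max_{t\le T}\big(\log t-\log^+\theta^\circ_{kj}(t)\big)\le
\max\Big\{\log T_1,\ \max_{1\le p<q}\big(\log T_{p+1}-\log^+\theta^\circ_{kj}(T_p)\big)\Big\}.
\]
After division by $\log T$, the right side lies in $[0,1]$ and tends to $1/q$ in
probability, hence also in mean. As $q$ is arbitrary, \eqref{eq:fB} gives
$\limsup_Tf_j(T)\le w_j$. So \eqref{eq:share} holds.

Lemma~\ref{lem:lower} with $\bar\theta_k(T)=T$ shows that every consistent
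unrestricted policy has $\liminf_T\sum_kR_k(T)/\log T\ge c(\mu)$. Since
$\sum_kw_k=1$, this forces $R_j(T)/\log T\to w_jc(\mu)$ under Rule B.

(b) For $0<a<1$ we have $\sum_{T^a<u\le T}1/(u\log u)\to\log(1/a)$. Suppose that
$p_t\,t\log t\to\infty$. Then for $k\ne j$,
\[
\Prob(\theta^\circ_{kj}(T)\le T^a)\le\exp\Big(-\sum_{T^a<u\le T}p_u\Big)\to0
\]
for every such $a$. This is the hypothesis of (a).

Suppose instead that $p_t\,t\log t\to0$. The probability that $j$ observes another
agent during $(T^a,T]$ is at most $n\sum_{T^a<u\le T}p_u$, which tends to $0$. So
Lemma~\ref{lem:lower} applies with $\bar\theta_j(T)=T$ and
$\bar\theta_k(T)=\lfloor T^a\rfloor$ for $k\ne j$. With
$\beta=\limsup_T\sum_kR_k(T)/\log T<\infty$, it gives
$\liminf_TR_j(T)/\log T\ge c(\mu)-a\beta$. Let $a\downarrow0$. \done

\end{appendix}
\end{document}
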